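\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Bt}{\mathscr{B}_\tau}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\begin{document}

\title{Mean-Square Stabilization by It\^o Noise for Linear Systems with Random Periodic Coefficients}
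\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplicative It\^o noise never improves the mean-square stability of a linear equation with deterministic drift. We ask what it can do when the drift is a bounded random periodic functional of a Brownian motion started at time $0$, and the noise has correlation $\rho\in[0,1]$ with this Brownian motion. We minimize the mean-square growth rate over bounded random periodic noise coefficients. At $\rho=1/\sqrt2$ the infimum equals the largest normalized mean rate of volume growth on the deterministic quotients of the period map. This number is a lower bound when $\rho\le1/\sqrt2$. In dimension $n$ it is an upper bound for the infimum over coefficients of rank at most $m$ when $2m\rho^2\ge n$. We show that negative mean trace suffices to stabilize every system with irreducible period map by such coefficients if and only if $2m\rho^2\ge n$. If the mean trace is zero and the period map is irreducible and preserves no inner product, then stabilization with unrestricted rank is possible if and only if $\rho>1/\sqrt2$. A version with feedback in the drift is also given.
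\end{abstract}

\section{Introduction}

Mean-square stability is the basic hypothesis of stochastic linear-quadratic (LQ) control on an infinite horizon, and in this theory noise is normally an obstacle. The reason is simple. If $\d X_t=A_tX_t\d t+C_tX_t\d W_t$ with $A$ deterministic and $C$ bounded, then $\E X_t$ solves the noiseless equation and $\E|X_t|^2\ge|\E X_t|^2$. So no choice of $C$ helps.

Stabilization by noise is possible in other senses. For almost sure stabilization by It\^o noise, see Khasminskii \cite{kh}. Arnold, Crauel and Wihstutz \cite{acw} proved in 1983 that a constant matrix can be stabilized almost surely by zero-mean stationary parameter noise exactly when its trace is negative. Mean-square versions of this trace criterion can be found in Crauel, Damm and Ilchmann \cite{cdi} and Damm and Fassbender \cite{df}. They use Stratonovich noise, whose It\^o correction changes the drift.

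For random coefficients, the stochastic Riccati equation was solved by Tang \cite{ta1,ta2}. Ergodic LQ problems were treated by Guatteri and Masiero \cite{gm} for stationary coefficients, by Wu and Zhang \cite{wz} for random periodic coefficients, and by Lin and Touzi \cite{lt} for general bounded coefficients. The ergodic results take stabilizability as a hypothesis. When the diffusion is fully controlled, Sun \cite{su} obtained a Hautus-type test for stabilizability in the case of constant coefficients. For random coefficients, Wang, Yang, Yong and Yu \cite{wyyy} characterized controllability by observability inequalities for backward stochastic differential equations (BSDEs).

This paper starts from the random periodic mean-square exponentially stable pairs $[A,C]$ of \cite{wz}. There $A$ is a functional of the Brownian motion which drives the state, so the argument of the first paragraph does not apply. Moreover, $A$ and $C$ are renewed independently in each period. It is then natural to ask: \emph{for which $A$ is there a $C$ such that $[A,C]$ is stable, and how much noise is needed?} We measure the noise by the rank $m$ of $C$ and by its correlation $\rho$ with the Brownian motion which generates $A$. The model of \cite{wz} is the case $\rho=1$.

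The answer is a trace criterion with a sharp threshold. We attach to $A$ a number $\chi(A)$, computed from determinants of the noiseless period map. It equals $\frac2{n\tau}\E\int_0^\tau\tr A_t\,\d t$ if this map is irreducible, where $n$ is the dimension and $\tau$ the period. For every bounded random periodic $A$, the infimum of the mean-square growth rates is at least $\chi(A)$ if $2\rho^2\le1$ and at most $\chi(A)$ if $2m\rho^2\ge n$. Hence it equals $\chi(A)$ for $m=n$ and $\rho=1/\sqrt2$. If $2m\rho^2>n$, it is strictly less than $\chi(A)$ unless the period map multiplies a nonzero nonnegative quadratic form by $e^{\tau\chi(A)}$. If $2m\rho^2<n$, the upper bound fails for some $A$. As an illustration, we exhibit a linearized inverted pendulum with an arbitrarily small random fluctuation which is exponentially unstable along every sample path, and which It\^o noise alone can stabilize in mean square exactly when $\rho>1/\sqrt2$.

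Our tool is the Riccati equation $\d K=\alpha LK^{-1}L\,\d t+L\,\d W$ with $\alpha=m\rho^2/n$. For $n=1$ it is solved by a power mean of order $1-2\rho^2$. This is the distortion transformation of mathematical finance, see Zariphopoulou \cite{za} and Hobson \cite{ho}, and it is the closest precursor of our threshold. For matrices the equation describes martingales for an affine connection, as in Darling \cite{da}, and its solution is a dynamic relative of the matrix power means of Lim and P\'alfia \cite{lp}. Two difficulties remain. The optimal noise coefficient may be unbounded and of full rank, and we replace it by a bounded one which switches rapidly among subspaces. Also, the nonlinear map given by one period of the Riccati equation need not have a positive definite eigenvector. Here we borrow the scheme of Uhlenbeck and Yau \cite{uy}, in which degenerating solutions of a perturbed equation produce an invariant subobject. Proposition \ref{tight} is the estimate which makes this scheme work in our setting.

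Section 2 introduces the growth rates and the number $\chi(A)$. The Riccati equation is studied in Section 3, and noise coefficients of given rank are constructed in Section 4. Section 5 contains the main result, Theorem \ref{main}, followed by its sharpness and its extension to feedback in the drift.

\section{Random periodic mean-square growth rates}

Let $W,W'$ be independent standard $1$-dimensional Brownian motions on $[0,\infty)$, realized on their completed canonical space $(\Omega,\mathscr F,\PP)$. Let $\mathbb F=\{\mathscr F_t\}$ and $\mathbb G=\{\mathscr G_t\}$ be the augmented filtrations of $W$ and of $(W,W')$, and let $(\theta_t\omega)(s)=\omega(t+s)-\omega(t)$. For $\rho\in[0,1]$ put
\[
W^\rho=\rho W+\sqrt{1-\rho^2}\,W'.
\]
We fix $\tau>0$ and use the following notation.
\begin{itemize}
\item $\mathbb S^n$, $\bar{\mathbb S}^n_+$ and $\mathbb S^n_+$ are the sets of symmetric, positive semi-definite and positive definite matrices. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\langle M,N\rangle=\tr(M^\top N)$ and $|M|^2=\langle M,M\rangle$.
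\item $L^2_{\mathbb F}(s,t)$ and $L^2_{\mathbb G}(s,t)$ are the spaces of square integrable progressively measurable processes on $[s,t]$.
\item $\mathscr P^n$ is the set of $\mathscr F_\tau$-measurable $\xi:\Omega\to\mathbb S^n_+$ with $\xi$ and $\xi^{-1}$ bounded.
\item $\Bt$, as in \cite{wz}, is the space of bounded $\mathbb F$-progressively measurable processes which are $\tau$-random periodic, that is, $f_{t+\tau}=f_t\circ\theta_\tau$ for $t\ge0$.
\end{itemize}
Every bounded $\mathbb F$-progressively measurable process on $[0,\tau)$ extends uniquely to an element of $\Bt$. Its restrictions to successive periods are independent and identically distributed.

For $A,C\in\Bt(\R^{n\times n})$ consider
\begin{equation}\label{sys}
\d\Phi_t=A_t\Phi_t\,\d t+C_t\Phi_t\,\d W^\rho_t,\qquad\Phi_0=I.
\end{equation}

\begin{defn}
For $1\le m\le n$, set
\begin{align*}
\gamma_\rho(A,C)&=\lim_{t\to\infty}\frac1t\log\E|\Phi_t|^2,\\
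\gamma_{m,\rho}(A)&=\inf\big\{\gamma_\rho(A,C)\,\big|\,C\in\Bt(\R^{n\times n}),\ \rank C\le m\ \text{a.e.}\big\}.
\end{align*}
We say that $C$ stabilizes $A$ at correlation $\rho$ if $\gamma_\rho(A,C)<0$.
\end{defn}

Let $\dot U_t=A_tU_t$, $U_0=I$, and call $G=U_\tau$ the \emph{period map} of $A$. Both $U$ and $U^{-1}$ are bounded on $[0,\tau]$. On this interval $\Phi=UZ$, where
\begin{equation}\label{Z}
\d Z_t=\Gamma_tZ_t\,\d W^\rho_t,\qquad Z_0=I,\qquad\Gamma=U^{-1}CU.
\end{equation}
So choosing $C$ amounts to choosing a bounded $\mathbb F$-progressively measurable $\Gamma$ on $[0,\tau)$ of the same rank. Define a linear operator on $\mathbb S^n$ by
\[
\mathcal T(M)=\E\big(\Phi_\tau^\top M\Phi_\tau\big)=\E\big(Z_\tau^\top G^\top MGZ_\tau\big).
\]

\begin{lem}\label{floquet}
The limit $\gamma_\rho(A,C)$ exists, and the spectral radius of $\mathcal T$ satisfies
\[
e^{\tau\gamma_\rho(A,C)}=\spr\mathcal T=\inf\big\{r>0\,\big|\,\mathcal T(M)\le rM\text{ for some }M\in\mathbb S^n_+\big\}.
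\]
Moreover, $\gamma_1(A,C)<0$ if and only if $[A,C]$ is $\tau$-random periodic mean-square exponentially stable in the sense of \cite{wz}.
\end{lem}
\begin{proof}
We have $\Phi_{(k+1)\tau}=(\Phi_\tau\circ\theta_{k\tau})\Phi_{k\tau}$ with independent factors. Hence $\E|\Phi_{k\tau}|^2=\tr\mathcal T^k(I)$, which is comparable to $\|\mathcal T^k\|$ because $\mathcal T$ preserves order. Since $\log\E|\Phi_t|^2$ is Lipschitz in $t$ by It\^o's formula, the first equality follows. If $\mathcal T(M)\le rM$ with $M\in\mathbb S^n_+$, iteration gives $\spr\mathcal T\le r$. If $r>\spr\mathcal T$, then $M=\sum_{k\ge0}r^{-k}\mathcal T^k(I)$ satisfies $\mathcal T(M)\le rM$.

Besides exponential decay, the definition in \cite{wz} asks for a uniform positive lower bound on $\E(\int_s^\infty|\Phi_t\Phi_s^{-1}x|^2\d t\,|\,\mathscr F_s)$ for $|x|=1$ and $s\in[0,\tau)$. This always holds, since $e^{2at}|\Phi_t\Phi_s^{-1}x|^2$, $t\ge s$, is a submartingale for any constant $a\ge|A|$.
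\end{proof}

Let $\mathscr V(A)$ be the set of deterministic subspaces $V\ne\R^n$ with $GV=V$ a.s. We call $G$ \emph{irreducible} if $\{0\}$ is the only one. For $V\in\mathscr V(A)$ of codimension $j$, let the columns of $J\in\R^{n\times j}$ be an orthonormal basis of $V^\perp$, and put $G_V=J^\top GJ$. Then
\begin{equation}\label{quot}
J^\top G=G_VJ^\top,\qquad G_V^{-1}=J^\top G^{-1}J,
\end{equation}
so $G_V$ represents the map induced by $G$ on $\R^n/V$.

\begin{defn}
The volume exponent of $A$ is
\[
\chi(A)=\max_{V\in\mathscr V(A)}\mu(V),\qquad\text{where}\quad\mu(V)=\frac{2}{\tau\operatorname{codim}V}\,\E\log|\det G_V|.
\]
\end{defn}

The maximum exists because the members of $\mathscr V(A)$ of a given codimension form a compact set on which $\mu$ is continuous. By Liouville's formula,
\begin{equation}\label{liouville}
\mu(\{0\})=\frac2{n\tau}\,\E\int_0^\tau\tr A_t\,\d t,
\end{equation}
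and this is $\chi(A)$ when $G$ is irreducible.

\begin{exam}\label{pendulum}
Let $\tau=2$ and $q>1$, and consider the inverted pendulum $\ddot x=q_tx$. Here $q_t=q$ if $t\in[1,2)$ and $W_1>0$, and $q_t=1$ otherwise on $[0,2)$. Thus $A_t=A^{(q_t)}$ with $A^{(p)}=\left(\begin{smallmatrix}0&1\\p&0\end{smallmatrix}\right)$, extended to an element of $\Bt$. Entrywise comparison with $e^{tA^{(1)}}$ gives $|U_t|\ge e^t$ along every path.

The period map takes the values $e^{2A^{(1)}}$ and $e^{A^{(q)}}e^{A^{(1)}}$. An invariant line would be a common eigenline of $A^{(1)}$ and $A^{(q)}$, but their eigenvectors are $(1,\pm1)$ and $(1,\pm\sqrt q)$. So $G$ is irreducible and $\chi(A)=0$. Also $G$ preserves no inner product, since $e^{2A^{(1)}}$ has the eigenvalue $e^2$.
\end{exam}

\section{A matrix mean defined by stochastic Riccati equations}

For $\alpha\in[0,1]$ and $\xi\in\mathscr P^n$, consider the BSDE
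\begin{equation}\label{ric}
\d K_t=\alpha L_tK_t^{-1}L_t\,\d t+L_t\,\d W_t,\qquad K_\tau=\xi.
\end{equation}
We solve it by the following special case of Tang \cite[Theorems 4.3 and 5.1, Corollary 5.2]{ta2}. Let $\kappa>0$ and let $\zeta$ be bounded, $\mathscr G_\tau$-measurable and $\bar{\mathbb S}^n_+$-valued. Then
\[
\d\widehat K=\bar L(\kappa I+\widehat K)^{-1}\bar L\,\d t+L\,\d W+L'\,\d W',\qquad\bar L=\rho L+\sqrt{1-\rho^2}\,L',\qquad\widehat K_\tau=\zeta
\]
has a unique symmetric $\mathbb G$-adapted solution with $\widehat K$ bounded and nonnegative and $L,L'\in L^2_{\mathbb G}(0,\tau)$. Moreover, with $X_\tau=x+\int_t^\tau u\,\d W^\rho$,
\[
\langle\widehat K_tx,x\rangle=\essinf_{u\in L^2_{\mathbb G}(t,\tau)}\E\Big(\langle\zeta X_\tau,X_\tau\rangle+\kappa\int_t^\tau|u_s|^2\d s\,\Big|\,\mathscr G_t\Big).
\]

\begin{prop}\label{exist}
Assume $\alpha\in[0,1]$, $\xi\in\mathscr P^n$ and $c^{-1}I\le\xi\le cI$. Then \eqref{ric} has a unique symmetric $\mathbb F$-adapted solution with $K$ bounded and uniformly positive definite and $L\in L^2_{\mathbb F}(0,\tau)$. It satisfies $c^{-1}I\le K\le cI$, and $\M_\alpha(\xi):=K_0$ is given by
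\begin{equation}\label{var}
\langle\M_\alpha(\xi)x,x\rangle=\inf_{u\in L^2_{\mathbb G}(0,\tau)}\E\langle\xi X_\tau,X_\tau\rangle,\qquad X_\tau=x+\int_0^\tau u_t\,\d W_t^{\sqrt\alpha}.
\end{equation}
\end{prop}
\begin{proof}
Take $\rho=\sqrt\alpha$, $\kappa=c^{-1}$, $\zeta=\xi-\kappa I$ and $K=\widehat K+\kappa I$. By the It\^o isometry,
\[
\langle K_tx,x\rangle=\essinf_{u\in L^2_{\mathbb G}(t,\tau)}\E\big(\langle\xi X_\tau,X_\tau\rangle\,\big|\,\mathscr G_t\big).
\]
This gives \eqref{var}. The bounds follow from $\widehat K\ge0$ and from the choice $u=0$.

Consider controls $\sum_i1_{E_i}u^i$, where $\{E_i\}$ is a finite $\mathscr G_t$-measurable partition and each $u^i$ is adapted to the increments of $(W,W')$ after $t$. They are dense in $L^2_{\mathbb G}(t,\tau)$, and the conditional cost is $L^1$-continuous in $u$. So the essential infimum may be restricted to controls of the type $u^i$. For these, $\langle\xi X_\tau,X_\tau\rangle$ is a function of $W|_{[0,t]}$ and the increments after $t$, and the conditional cost is $\mathscr F_t$-measurable. Hence $K$ is $\mathbb F$-adapted. Its covariation with $W'$ therefore vanishes, so $L'=0$ and \eqref{ric} holds. Uniqueness follows from the cited result with a smaller $\kappa$.
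\end{proof}

\begin{lem}\label{props}
The map $\M_\alpha$ is order preserving, positively homogeneous, and continuous on $\mathscr P^n$ for the $L^\infty$ norm. For every injective deterministic $J\in\R^{n\times j}$,
\begin{equation}\label{restrict}
J^\top\M_\alpha(\xi)J\le\M_\alpha(J^\top\xi J).
\end{equation}
Moreover, $\M_0(\xi)=\E\xi$ and $\M_\alpha(\xi)^{-1}=\M_{1-\alpha}(\xi^{-1})$.
\end{lem}
\begin{proof}
Order preservation and homogeneity follow from \eqref{var}, and together they imply continuity. Taking $x$ and $u$ in the range of $J$ gives \eqref{restrict}. For $\alpha=0$, $K$ is a martingale. Finally, with $\widetilde L=-K^{-1}LK^{-1}$, It\^o's formula gives $\d(K^{-1})=(1-\alpha)\widetilde LK\widetilde L\,\d t+\widetilde L\,\d W$.
\end{proof}

The value $\alpha=1/2$ is singled out by the next identity. From now on $H=K^{-1/2}LK^{-1/2}$.

\begin{lem}\label{itolem}
Let $J\in\R^{n\times j}$ be injective and deterministic, let $\nu\ge0$, and put $P=K^{1/2}J(J^\top KJ+\nu I)^{-1}J^\top K^{1/2}$. Then $0\le P\le I$ and
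\begin{equation}\label{ito}
\begin{aligned}
\d\log\det(J^\top KJ+\nu I)={}&\Big[\big(\alpha-\tfrac12\big)\tr(PH^2)+\tfrac12\tr\big(PH(I-P)H\big)\Big]\d t\\
&+\tr(PH)\,\d W.
\end{aligned}
\end{equation}
Both traces in the drift are nonnegative. In particular,
\begin{equation}\label{det}
\log\det\M_\alpha(\xi)=\E\log\det\xi+\big(\tfrac12-\alpha\big)\E\int_0^\tau|H_t|^2\d t.
\end{equation}
\end{lem}
\begin{proof}
For $\nu=0$, $P$ is an orthogonal projection, and $P$ decreases with $\nu$. It\^o's formula gives the drift $\alpha\tr(PH^2)-\frac12\tr(PHPH)$, which is the one in \eqref{ito}. The choice $J=I$, $\nu=0$ gives \eqref{det}.
\end{proof}

We now show that for $\alpha\ge1/2$ a comparison of the eigenvalues of $\xi$ and $\M_\alpha(\xi)$ implies a comparison, in probability, of the quadratic forms. It is essential that the constant does not depend on the condition number of $\xi$.

\begin{prop}\label{tight}
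For any $b>1$ and $\delta>0$ there is $R=R(n,b,\delta)$ with the following property. If $\alpha\in[1/2,1]$, $\xi\in\mathscr P^n$ and $\lambda_i(\xi)\le b\,\lambda_i(\M_\alpha(\xi))$ a.s.\ for all $i$, then
\[
\PP\big(\langle\xi x,x\rangle>R\,\langle\M_\alpha(\xi)x,x\rangle\big)\le\delta\qquad\text{for all }x\in\R^n.
\]
\end{prop}
\begin{proof}
The constants $R_1,R_2$ below depend only on $n,b,\delta$.

\emph{Step 1: the spectrum of $K_t$.} Let $s_j(K)$ be the sum of the principal minors of order $j$, which is the $j$th elementary symmetric function of the eigenvalues. By \eqref{ito}, the logarithm of each principal minor of $K_t$ is a bounded submartingale. The function $(y_i)\mapsto\log\sum_ie^{y_i}$ is convex and increasing, so $\log s_j(K_t)$ is also a bounded submartingale. Since $s_j(\xi)\le b^js_j(K_0)$, the process
\[
Y^j_t=j\log b+\log s_j(K_0)-\log s_j(K_t)
\]
is a nonnegative supermartingale. Thus $\PP(\sup_tY^j_t>a)\le a^{-1}j\log b$ for $a>0$. As $\lambda_1\cdots\lambda_j\le s_j\le2^n\lambda_1\cdots\lambda_j$, there is $R_1\ge1$ such that the event
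\[
E=\big\{R_1^{-1}\le\lambda_i(K_t)/\lambda_i(K_0)\le R_1\text{ for all }i\text{ and all }t\le\tau\big\}
\]
has probability at least $1-\delta/3$.

\emph{Step 2: the integral of $|H|^2$.} Put $\nu_l=\lambda_l(K_0)$ and $\phi(K)=\sum_{l=1}^n\log\det(K+\nu_lI)$. The hypothesis gives $\phi(K_\tau)\le\phi(K_0)+n^2\log b$. Write $H_t$ in an ordered orthonormal eigenbasis of $K_t$, and set $p_{il}=\lambda_i(K_t)/(\lambda_i(K_t)+\nu_l)$. By \eqref{ito}, the drift of $\phi(K_t)$ is at least
\[
\frac12\sum_{l,i,j}p_{il}(1-p_{jl})H_{ij}^2\ge\frac12\sum_{i\le j}p_{ii}(1-p_{ii})H_{ij}^2.
\]
Here we kept the terms with $l=i\le j$ and used $p_{ji}\le p_{ii}$. On $E$ we have $p_{ii}(1-p_{ii})\ge1/(4R_1)$. So the drift is nonnegative everywhere and at least $|H|^2/(16R_1)$ on $E$. Hence
\[
\E\Big(1_E\int_0^\tau|H_t|^2\d t\Big)\le16R_1n^2\log b,
\]
and there is $R_2$ with $\PP(\int_0^\tau|H|^2\d t\ge R_2)\le2\delta/3$.

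\emph{Step 3: a fixed vector.} Apply \eqref{ito} with $J=x\ne0$ and $\nu=0$. Then $P$ is a projection of rank one. So $\log\langle K_tx,x\rangle$ has drift at most $|H|^2$ and diffusion coefficient of modulus at most $|H|$. Stop when $\int_0^t|H|^2\d s$ reaches $R_2$ and apply Chebyshev's inequality to the martingale part. This gives
\[
\PP\Big(\log\frac{\langle\xi x,x\rangle}{\langle K_0x,x\rangle}>R_2+a\Big)\le\frac{2\delta}3+\frac{R_2}{a^2}.
\]
It remains to take $a^2=3R_2/\delta$.
\end{proof}

\section{Random periodic noise coefficients of given rank}

The next result shows that noise of rank $m$ and correlation $\rho$ does at least as well as unrestricted noise of correlation $\rho\sqrt{m/n}$, up to an arbitrarily small error.

\begin{prop}\label{chatter}
Assume $1\le m\le n$, $\rho\in[0,1]$, $\xi\in\mathscr P^n$ and $\varepsilon>0$, and put $\alpha=m\rho^2/n$. Then there is a bounded $\mathbb F$-progressively measurable $\Gamma$ of rank at most $m$ such that the solution of $\d Z=\Gamma Z\,\d W^\rho$, $Z_0=I$, satisfies
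\[
\E\big(Z_\tau^\top\xi Z_\tau\big)\le\M_\alpha(\xi)+\varepsilon I.
\]
\end{prop}
\begin{proof}
Let $(K,L)$ solve \eqref{ric}, with $c^{-1}I\le K\le cI$.

\emph{Step 1: construction.} Let $\Pi_1,\dots,\Pi_n$ be the coordinate projections onto $m$ cyclically consecutive coordinates, so that their average is $\frac mnI$. Let $\Pi(\cdot)$ have period $n$ and equal $\Pi_i$ on $[i-1,i)$. For $k\ge1$ set
\[
Q^k_t=1_{\{|L_t|\le k\}}K_t^{-1/2}\Pi(kt)K_t^{-1/2},\qquad D^k_t=\int_0^tL_s\big(\alpha K_s^{-1}-\rho^2Q^k_s\big)L_s\,\d s.
\]
The periodic function $\alpha I-\rho^2\Pi(\cdot)$ has mean zero, and $\int_0^\tau|L|^2\d s<\infty$ a.s. By the Riemann--Lebesgue lemma for periodic functions and dominated convergence, $\sup_{t\le\tau}|D^k_t|\to0$ a.s. Fix $0<\delta\le1/(4c)$ and define
\[
\sigma_k=\inf\{t:|D^k_t|\ge\delta\}\wedge\tau,\qquad\Gamma_t=-\rho\,Q^k_tL_t\,1_{\{t\le\sigma_k\}}.
\]
Then $\Gamma$ is bounded, its rank is at most $m$, and $\PP(\sigma_k<\tau)\to0$.

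\emph{Step 2: a supermartingale.} Let $|x|=1$ and $X=Zx$. The process $X$ is constant after $\sigma_k$. Put
\[
S_t=\big\langle(K_{t\wedge\sigma_k}-D^k_{t\wedge\sigma_k}-\delta I)X_t,X_t\big\rangle.
\]
Then $\frac1{2c}|X_t|^2\le S_t\le c|X_t|^2$. We have $\d(K-D^k)=\rho^2LQ^kL\,\d t+L\,\d W$ and $Q^kKQ^k=Q^k$. So before $\sigma_k$ the drift of $S$ is
\begin{align*}
&\rho^2\langle LQ^kLX,X\rangle+2\rho\langle L\Gamma X,X\rangle+\langle(K-D^k-\delta I)\Gamma X,\Gamma X\rangle\\
&\qquad=-\langle(D^k+\delta I)\Gamma X,\Gamma X\rangle\le0.
\end{align*}
Hence $S$ is a nonnegative supermartingale. With $c_1=2c^2$, it follows that for every stopping time $\vartheta\le\tau$,
\begin{equation}\label{rh}
\E\big(|X_\tau|^2\,\big|\,\mathscr G_\vartheta\big)\le c_1|X_\vartheta|^2.
\end{equation}
It also follows that
\begin{equation}\label{stopped}
\E\langle K_{\sigma_k}X_\tau,X_\tau\rangle\le\E S_\tau+2\delta\,\E|X_\tau|^2\le\langle K_0x,x\rangle+2c_1\delta.
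\end{equation}

\emph{Step 3: uniform integrability.} We use the Gehring-type self-improvement of \eqref{rh}, compare \cite{ka}. Let $X^*=\sup_{t\le\tau}|X_t|$, which has all moments because $\Gamma$ is bounded. For $y\ge1$, applying \eqref{rh} at the first time when $|X|=y$ gives
\[
\E\big(|X_\tau|^21_{\{X^*\ge y\}}\big)\le c_1y^2\,\PP(X^*\ge y).
\]
Multiply by $py^{p-1}$, $p>0$, and integrate over $y\ge1$. Doob's inequality holds with constant $4$ for all powers at least $2$, so
\[
\E|X_\tau|^{2+p}-\E|X_\tau|^2\le\frac{c_1p}{2+p}\,\E(X^*)^{2+p}\le2c_1p\,\E|X_\tau|^{2+p}.
\]
For $p=1/(4c_1)$ we obtain $\E|X_\tau|^{2+p}\le2c_1$, uniformly in $k$ and $x$.

Since $K_{\sigma_k}=\xi$ on $\{\sigma_k=\tau\}$, H\"older's inequality and \eqref{stopped} yield
\[
\E\langle\xi X_\tau,X_\tau\rangle\le\langle K_0x,x\rangle+2c_1\delta+c\,(2c_1)^{\frac2{2+p}}\,\PP(\sigma_k<\tau)^{\frac p{2+p}}.
\]
Choose first $\delta$ small and then $k$ large.
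\end{proof}

The stabilization problem now leads to a nonlinear eigenvalue problem. Define $F_\alpha:\mathbb S^n_+\to\mathbb S^n_+$ and $r_\alpha(A)$ by
\begin{align*}
F_\alpha(M)&=\M_\alpha(G^\top MG),\\
r_\alpha(A)&=\inf\big\{r>0\,\big|\,F_\alpha(M)\le rM\text{ for some }M\in\mathbb S^n_+\big\}.
\end{align*}

\begin{cor}\label{reduce}
Assume $A\in\Bt(\R^{n\times n})$, $1\le m\le n$ and $\rho\in[0,1]$, and put $\alpha=m\rho^2/n$. Then $\tau\gamma_{m,\rho}(A)\le\log r_\alpha(A)$, with equality if $m=n$.
\end{cor}
\begin{proof}
Suppose $F_\alpha(M)\le rM$ and $\varepsilon>0$. Proposition \ref{chatter} with $\xi=G^\top MG$ gives $C=U\Gamma U^{-1}$ of rank at most $m$ with $\mathcal T(M)\le(r+\varepsilon)M$. Conversely, for any $C$, taking $u=\Gamma Zx$ in \eqref{var} gives $F_{\rho^2}(M)\le\mathcal T(M)$. Both assertions now follow from Lemma \ref{floquet}.
\end{proof}

\begin{rmk}
By Lemma \ref{props}, $\M_1(\xi)=(\E\xi^{-1})^{-1}$. Hence, in the model of \cite{wz}, there is $C\in\Bt$ with $[A,C]$ stable if and only if
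\[
\E\big(G^{-1}P(G^{-1})^\top\big)-P\in\mathbb S^n_+\qquad\text{for some }P\in\mathbb S^n_+.
\]
This linear test is of the same type as the one for constant coefficients in \cite{su}.
\end{rmk}

\section{The explicit stabilization criteria}

We first show that for $\alpha\ge1/2$ the number $r_\alpha(A)$ is controlled on a quotient of the period map.

\begin{prop}\label{eigen}
Assume $A\in\Bt(\R^{n\times n})$ and $\alpha\in[1/2,1]$. Then there are $V\in\mathscr V(A)$, a positive definite matrix $N_V$ and $r>0$ such that $r\ge r_\alpha(A)$ and
\begin{equation}\label{super}
rN_V\le\M_\alpha\big(G_V^\top N_VG_V\big).
\end{equation}
If $G$ is irreducible, they can be chosen with equality in \eqref{super}.
\end{prop}
\begin{proof}
The set $\mathbb S^n_+$ is complete for Thompson's metric \cite{th}
\[
d(M,M')=\min\{t\ge0\,|\,e^{-t}M\le M'\le e^tM\}.
\]
By Lemma \ref{props}, $F_\alpha$ is nonexpansive. By the L\"owner--Heinz inequality, $M\mapsto M^{1/(1+\varepsilon)}$ is a contraction with constant $1/(1+\varepsilon)$. So for every $\varepsilon>0$ there is $M_\varepsilon\in\mathbb S^n_+$ with
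\[
F_\alpha(M_\varepsilon)=M_\varepsilon^{1+\varepsilon}.
\]
Put $d_0=d(F_\alpha(I),I)$. Then $(1+\varepsilon)d(M_\varepsilon,I)\le d(M_\varepsilon,I)+d_0$, which means that $e^{-d_0}I\le M_\varepsilon^\varepsilon\le e^{d_0}I$. Set $N_\varepsilon=M_\varepsilon/\lambda_1(M_\varepsilon)$ and $a_\varepsilon=\lambda_1(M_\varepsilon)^\varepsilon\in[e^{-d_0},e^{d_0}]$. By homogeneity,
\begin{equation}\label{approx}
e^{-d_0}N_\varepsilon\le F_\alpha(N_\varepsilon)=a_\varepsilon N_\varepsilon^{1+\varepsilon}\le a_\varepsilon N_\varepsilon.
\end{equation}
In particular $a_\varepsilon\ge r_\alpha(A)$. Along a sequence $\varepsilon\to0$ we have $a_\varepsilon\to r>0$ and $N_\varepsilon\to N\in\bar{\mathbb S}^n_+$, with $\lambda_1(N)=1$. Since $y^{1+\varepsilon}\to y$ uniformly on $[0,1]$, also $F_\alpha(N_\varepsilon)\to rN$.

We claim that $V=\ker N$ belongs to $\mathscr V(A)$. By \eqref{approx},
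\[
\lambda_i(G^\top N_\varepsilon G)\le|G|^2\lambda_i(N_\varepsilon)\le e^{d_0}|G|^2\lambda_i\big(F_\alpha(N_\varepsilon)\big).
\]
So Proposition \ref{tight} applies to $\xi=G^\top N_\varepsilon G$ with $b$ independent of $\varepsilon$. For $x\in V$ we have $\langle F_\alpha(N_\varepsilon)x,x\rangle\to0$, and therefore $\langle N_\varepsilon Gx,Gx\rangle\to0$ in probability. Thus $Gx\in V$ a.s., which proves the claim.

Write $N=JN_VJ^\top$ with $J$ as in \eqref{quot} and $N_V$ positive definite. By \eqref{restrict},
\[
J^\top F_\alpha(N_\varepsilon)J\le\M_\alpha\big(J^\top G^\top N_\varepsilon GJ\big),
\]
with equality if $V=\{0\}$ and $J=I$. The argument on the right converges in $L^\infty$ to $G_V^\top N_VG_V$, which is uniformly positive definite by \eqref{quot}. Passing to the limit by Lemma \ref{props} completes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
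Assume $A\in\Bt(\R^{n\times n})$, $1\le m\le n$ and $\rho\in[0,1]$.
\begin{enumerate}
\item[(i)] If $2\rho^2\le1$, then $\gamma_{m,\rho}(A)\ge\chi(A)$. More generally, let $u^1,\dots,u^n$ belong to $L^2_{\mathbb G}(0,T)$ for all $T$, and let $\d X^i=AX^i\d t+u^i\d W^\rho$ start from the $i$th coordinate vector. Then, for such $\rho$,
\[
\sum_{i=1}^n\E|X^i_{k\tau}|^2\ge e^{k\tau\chi(A)}\qquad\text{for all }k\in\mathbb N.
\]
\item[(ii)] If $2m\rho^2\ge n$, then $\gamma_{m,\rho}(A)\le\chi(A)$.
\item[(iii)] If $2m\rho^2>n$, then $\gamma_{m,\rho}(A)=\chi(A)$ if and only if there is a nonzero $N\in\bar{\mathbb S}^n_+$ with $G^\top NG=e^{\tau\chi(A)}N$ a.s.
\end{enumerate}
In particular,
\[
\gamma_{n,1/\sqrt2}(A)=\chi(A).
\]
\end{thm}
\begin{proof}
(i) Let $V$ attain $\chi(A)$, let $j$ be its codimension, and put $F(M)=\M_{\rho^2}(G_V^\top MG_V)$ for $M\in\mathbb S^j_+$. Since $\rho^2\le1/2$, \eqref{det} gives
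\[
\det F(M)\ge e^{j\tau\chi(A)}\det M.
\]
Set $Y^i_k=J^\top X^i_{k\tau}$. By variation of constants and \eqref{quot},
\[
Y^i_1=G_V\Big(Y^i_0+\int_0^\tau J^\top U_t^{-1}u^i_t\,\d W^\rho_t\Big).
\]
The same formula holds on $[k\tau,(k+1)\tau]$ with $U$ and $G_V$ shifted by $\theta_{k\tau}$. Freezing the paths up to time $k\tau$ and applying \eqref{var} to the shifted Brownian motions, we get
\[
\E\langle MY^i_{k+1},Y^i_{k+1}\rangle\ge\E\langle F(M)Y^i_k,Y^i_k\rangle,\qquad M\in\mathbb S^j_+.
\]
By iteration,
\[
\sum_i\E|X^i_{k\tau}|^2\ge\sum_i\E|Y^i_k|^2\ge\tr F^k(I)\ge j\big(\det F^k(I)\big)^{1/j}\ge e^{k\tau\chi(A)}.
\]
This applies in particular to the columns of $\Phi$ in \eqref{sys}.

(ii) Let $\alpha=m\rho^2/n\ge1/2$, take $V,N_V,r$ from Proposition \ref{eigen}, and let $j=\operatorname{codim}V$. Let $(K,L)$ solve \eqref{ric} with $\xi=G_V^\top N_VG_V$. By Corollary \ref{reduce}, \eqref{super} and \eqref{det},
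\begin{equation}\label{chain}
\begin{aligned}
\tau\gamma_{m,\rho}(A)\le\log r&\le\frac1j\log\frac{\det K_0}{\det N_V}\\
&=\tau\mu(V)-\frac{2\alpha-1}{2j}\,\E\int_0^\tau|H_t|^2\d t\le\tau\chi(A).
\end{aligned}
\end{equation}

(iii) Suppose $\alpha>1/2$ and $\gamma_{m,\rho}(A)=\chi(A)$. Then equality holds throughout \eqref{chain}. Thus $r=e^{\tau\chi(A)}$ and $H=0$, so that $G_V^\top N_VG_V=K_0$ a.s. The matrices $rN_V\le K_0$ have the same determinant and are therefore equal. By \eqref{quot}, $N=JN_VJ^\top$ satisfies $G^\top NG=rN$ a.s.

Conversely, suppose that such an $N$ exists. For every $C$ we have $\E Z_\tau=I$, so by Jensen's inequality
\[
\mathcal T(N)=e^{\tau\chi(A)}\,\E\big(Z_\tau^\top NZ_\tau\big)\ge e^{\tau\chi(A)}N.
\]
Iteration gives $\spr\mathcal T\ge e^{\tau\chi(A)}$. Together with (ii), this shows that $\gamma_{m,\rho}(A)=\chi(A)$.
\end{proof}

\begin{cor}\label{irr}
Assume that $A\in\Bt(\R^{n\times n})$ has an irreducible period map.
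\begin{enumerate}
\item[(i)] If $\E\int_0^\tau\tr A_t\,\d t<0$ and $2m\rho^2\ge n$, then some $C\in\Bt$ of rank at most $m$ stabilizes $A$ at correlation $\rho$. For $\rho=1/\sqrt2$ the trace condition is also necessary.
\item[(ii)] Suppose $\E\int_0^\tau\tr A_t\,\d t=0$ and there is no $N\in\mathbb S^n_+$ with $G^\top NG=N$ a.s. Then some $C\in\Bt$ stabilizes $A$ at correlation $\rho$ if and only if $\rho>1/\sqrt2$. For $\rho=1$ it can be chosen of rank at most $\lfloor n/2\rfloor+1$.
\end{enumerate}
\end{cor}
\begin{proof}
If $N\in\bar{\mathbb S}^n_+$ is nonzero and $G^\top NG=N$ a.s., then $\ker N\in\mathscr V(A)$, so $N$ is positive definite. Now apply Theorem \ref{main} and \eqref{liouville}.
\end{proof}

Part (ii) applies to the pendulum of Example \ref{pendulum} for every $q>1$. Next we show that the condition $2m\rho^2\ge n$ cannot be weakened for any values of the parameters.

\begin{thm}\label{sharp}
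Assume $1\le m\le n$, $\rho\in[0,1]$ and $2m\rho^2<n$. Then there is $A\in\Bt(\R^{n\times n})$ with irreducible period map such that $\E\int_0^\tau\tr A_t\,\d t<0$ and $\gamma_{m,\rho}(A)>0$.
\end{thm}
\begin{proof}
Let $\eta=\operatorname{sign}W_{\tau/2}$, and write $\eta=\int_0^\tau h\,\d W$ with $\E\int_0^\tau h^2\d t=1$. Let $\Xi$ be a bounded, skew-symmetric, $\mathscr F_{\tau/2}$-measurable matrix such that $e^\Xi$ is Haar distributed on $SO(n)$. For $\varepsilon\in(0,1)$ define $A^\varepsilon\in\Bt$ by
\[
A^\varepsilon_t=\frac2\tau(\varepsilon\eta I+\Xi)\,1_{[\tau/2,\tau)}(t),\qquad t\in[0,\tau).
\]
Its mean trace is zero, and its period map $G=e^{\varepsilon\eta}e^\Xi$ is irreducible. Put $\alpha=m\rho^2/n<1/2$. We claim that for every $C\in\Bt$ of rank at most $m$,
\begin{equation}\label{claim}
r:=\spr\mathcal T\ge1+2(1-2\alpha)\varepsilon^2-O(\varepsilon^3).
\end{equation}
Here and below the implied constants depend only on $n$.

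The adjoint of $\mathcal T$ preserves $\bar{\mathbb S}^n_+$. By the Perron--Frobenius theorem for cones, there is $Y\in\bar{\mathbb S}^n_+$ with $\tr Y=1$ and $\E(\Phi_\tau Y\Phi_\tau^\top)=rY$. Set
\[
u=\Gamma ZY^{1/2},\qquad\Delta=\int_0^\tau u\,\d W^\rho,\qquad s=\big(\E|\Delta|^2\big)^{1/2},\qquad\beta=\sum_{i=1}^m\lambda_i(Y)\le1.
\]
Then $Z_\tau Y^{1/2}=Y^{1/2}+\Delta$, so
\begin{equation}\label{perron}
rY=\E\Big(e^{2\varepsilon\eta}e^\Xi(Y^{1/2}+\Delta)(Y^{1/2}+\Delta)^\top e^{-\Xi}\Big).
\end{equation}
The orthogonal projection $\Pi$ onto the range of $u_t$ has rank at most $m$. Hence $|\langle Y^{1/2},u_t\rangle|\le|\Pi Y^{1/2}|\,|u_t|\le\sqrt\beta\,|u_t|$, and
\[
\big|\E\big(\eta\langle Y^{1/2},\Delta\rangle\big)\big|=\rho\,\Big|\E\int_0^\tau h_t\langle Y^{1/2},u_t\rangle\,\d t\Big|\le\rho\sqrt\beta\,s.
\]
Take traces in \eqref{perron}, and use $e^{2\varepsilon\eta}=\cosh2\varepsilon+\eta\sinh2\varepsilon$ and $\E\Delta=0$. This gives
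\begin{equation}\label{quad}
r\ge\cosh2\varepsilon-2\rho\sqrt\beta\,s\sinh2\varepsilon+e^{-2\varepsilon}s^2\ge\cosh2\varepsilon-\rho^2\beta e^{2\varepsilon}\sinh^22\varepsilon.
\end{equation}
If $r\ge\cosh2\varepsilon$, then \eqref{claim} holds. Otherwise the first inequality in \eqref{quad} forces $s=O(\varepsilon)$. Since $\E(e^\Xi Ye^{-\Xi})=I/n$, \eqref{perron} then gives $rY=I/n+O(\varepsilon)$. Taking traces, we find $r=1+O(\varepsilon)$, and so $\beta=m/n+O(\varepsilon)$. Now \eqref{claim} follows from \eqref{quad}.

Thus $\gamma_{m,\rho}(A^\varepsilon)>0$ for small $\varepsilon$. Replacing $A^\varepsilon$ by $A=A^\varepsilon-\delta I$ lowers every growth rate by $2\delta$ and keeps the period map irreducible. For small $\delta>0$, this $A$ has the required properties.
\end{proof}

Finally we allow feedback in the drift. For $B\in\Bt(\R^{n\times l})$ put $\widehat B=U^{-1}B$. Let $\mathscr V(A,B)$ be the set of $V\in\mathscr V(A)$ which contain the range of $\widehat B_t(\omega)$ for a.e.\ $(t,\omega)\in[0,\tau]\times\Omega$, and define
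\[
\chi(A,B)=\max_{V\in\mathscr V(A,B)}\mu(V),\qquad\max\emptyset=-\infty.
\]

\begin{thm}\label{feedback}
Assume $A\in\Bt(\R^{n\times n})$, $B\in\Bt(\R^{n\times l})$, $1\le m\le n$, $\rho\in[0,1]$ and $2m\rho^2\ge n$. Then
\[
\inf_{\Theta\in\Bt(\R^{l\times n})}\gamma_{m,\rho}(A+B\Theta)\le\chi(A,B),
\]
with equality if $m=n$ and $\rho=1/\sqrt2$. In particular, if $\chi(A,B)<0$, there is $C\in\Bt$ of rank at most $\lceil n/2\rceil$ such that $[A,C;B,0]$ satisfies the stabilizability assumption {\rm(A3)} of \cite{wz}, that is, $\gamma_1(A+B\Theta,C)<0$ for some $\Theta\in\Bt$.
\end{thm}
\begin{proof}
By Theorem \ref{main}, it suffices to show that $\inf_\Theta\chi(A+B\Theta)=\chi(A,B)$. We may assume $\E\int_0^\tau|B|^2\d t>0$. The period map of $A+B\Theta$ is $G^\Theta=G\Psi_\tau$, where $\dot\Psi=\widehat B\Theta U\Psi$ and $\Psi_0=I$. If $V\in\mathscr V(A,B)$, the range of $\Psi_\tau-I$ lies in $V$. Hence
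\begin{equation}\label{same}
G^\Theta V=V,\qquad G^\Theta_V=G_V,
\end{equation}
and so $\chi(A+B\Theta)\ge\chi(A,B)$.

For the converse we choose the feedback at random. Fix $\kappa>0$ and a dense sequence $(t_i,\Lambda_i)_{i\ge1}$ in $[0,\tau]\times\{\Lambda\in\R^{l\times n}:|\Lambda|\le1\}$. On $[0,\tau)$ put
\[
\Theta^0=-\kappa B^\top,\qquad\Theta^i_t=1_{[0,t_i]}(t)\,\Lambda_iU_t^{-1}\quad(i\ge1).
\]
For $k>1/\tau$, let $\iota_k$ be $\mathscr F_{1/k}$-measurable with $\PP(\iota_k=i)=2^{-i-1}$, $i\ge0$. Then $\Theta_k=1_{(1/k,\tau)}\Theta^{\iota_k}$ defines an element of $\Bt$.

All the corresponding period maps lie in one compact set of invertible matrices, and $G^{\Theta_k}-G^{\Theta^{\iota_k}}\to0$ uniformly. For bounded continuous $f$, backward martingale convergence and Blumenthal's law give $\E(f(G^{\Theta^i})|\mathscr F_{1/k})\to\E f(G^{\Theta^i})$ in $L^1$. Therefore the law of $G^{\Theta_k}$ converges weakly to $\sum_i2^{-i-1}\operatorname{Law}(G^{\Theta^i})$.

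Let $V_k$ attain $\chi(A+B\Theta_k)$, with basis matrix $J_k$ as in \eqref{quot}. Along a subsequence the codimension is a constant $j$, $J_k\to J$ and $V_k\to V$. Passing to the limit in $\E|J_k^\top G^{\Theta_k}(I-J_kJ_k^\top)|^2=0$, we see that $V$ is a.s.\ invariant under every $G^{\Theta^i}$. The quotient determinants are bounded away from zero by \eqref{quot}, so
\begin{equation}\label{limit}
\chi(A+B\Theta_k)\longrightarrow\frac2{j\tau}\sum_{i\ge0}2^{-i-1}\,\E\log\big|\det G^{\Theta^i}_V\big|.
\end{equation}

If $V=\{0\}$, then by \eqref{liouville} this limit is at most $c-\frac\kappa{n\tau}\E\int_0^\tau|B|^2\d t$, with $c$ independent of $\kappa$.

Suppose $V\ne\{0\}$. By density, almost surely $V$ is invariant under the period map for every feedback $1_{[0,t]}\Lambda U^{-1}$ with $t\le\tau$ and $|\Lambda|\le1$. The choice $\Lambda=0$ gives $GV=V$, and hence $\Psi_\tau V=V$ for all these feedbacks. Differentiating in $\Lambda$ at $0$, we get $(\int_0^t\widehat B_s\d s)\Lambda V\subset V$ for all $t$ and $\Lambda$. The spaces $\Lambda V$ span $\R^l$, so $V\in\mathscr V(A,B)$. By \eqref{same}, the limit in \eqref{limit} is then $\mu(V)\le\chi(A,B)$.

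Thus $\inf_\Theta\chi(A+B\Theta)$ is at most the larger of the two bounds. Letting $\kappa\to\infty$ completes the proof.
\end{proof}

\begin{rmk}
The correlation $1/\sqrt2$ is the fixed point of a duality. If $G$ is irreducible, then
\[
\gamma_{n,\rho}(A)=-\gamma_{n,\sqrt{1-\rho^2}}(-A^\top)\qquad\text{for all }\rho\in[0,1].
\]
Indeed, $-A^\top$ has the irreducible period map $(G^{-1})^\top$, so by symmetry we may assume $\alpha=\rho^2\ge1/2$. Proposition \ref{eigen} gives $F_\alpha(N)=rN$ with $N\in\mathbb S^n_+$. Lemma \ref{props} then gives $\M_{1-\alpha}(G^{-1}N^{-1}(G^{-1})^\top)=r^{-1}N^{-1}$. By order preservation and iteration, $r_\alpha(A)=r$ and $r_{1-\alpha}(-A^\top)=r^{-1}$, and Corollary \ref{reduce} applies. For $m<n$ we have determined the range of validity of the trace criterion, but not the exact value of $\gamma_{m,\rho}(A)$ for a general $A$.
\end{rmk}

\end{document}
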